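# The Time Exponent of Catching Up: Utilitarian Configuration of a Growing Pool with Monotone Captimes

Claude

*Autonomous unpublished manuscript*

## Abstract

The utilitarian configuration procedure COUP searches an infinite parameter space by keeping a growing pool of configurations. In phase $p$ it names a configuration within $\epsilon_p$ of the best in the pool, and it never lowers a configuration's captime. We determine how fast a procedure with these two properties can be. Suppose that utility decays as $t^{-\alpha}$, that the pool grows without bound as $\epsilon_p^{-\beta+o(1)}$ along a regular schedule, and that the guarantee must hold in all phases at once for every sequence of configurations. For every fixed failure probability, the optimal exponent of $1/\epsilon_p$ in the worst-case expected time is the maximum of $\beta+1/\alpha$ and the larger root of
$$(x-\beta)(x-1/\alpha)=2x .$$
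For the log-Laplace utility and main schedule used to evaluate COUP, this is $(5+\sqrt{17})/2\approx4.56$. COUP's own exponent there is at least $5$, and the optimum with unrestricted captimes is $4$. The lower bound covers every doubling condition, sampling rule and estimator. We also find the optimal exponent when a captime may be lowered from $\kappa$ as far as $\kappa^\rho$. The lower bound does not apply to procedures that promise only a quantile guarantee.

## 1 Introduction

In *utilitarian algorithm configuration* we tune an algorithm's parameters so as to maximize the expected utility of its runtime. Evaluating a configuration costs time, so each run is stopped at a captime. Graham and Leyton-Brown (2025) introduced COUP, which handles infinite parameter spaces in an anytime fashion. Each phase adds configurations to a pool and tightens the accuracy guaranteed with respect to that pool. Their paper raises two design questions. How should new configurations be "caught up" with old ones? When should a captime be doubled? They answer the first with an optimistic sampling rule and the second with a refined doubling condition. They do not determine how much better other answers could be.

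In this paper we settle both questions at the level of worst-case exponents, for utilities that decay as $t^{-\alpha}$ and regular schedules with pool size $\epsilon^{-\beta+o(1)}$. We consider all procedures that give COUP's best-of-pool guarantee and never lower a configuration's captime. COUP's exponent is at least $\beta+2+1/\alpha$. When $\beta=0$, no procedure in the class beats this value. When $\beta>0$, the optimum is strictly smaller and is often a quadratic irrational.

The optimal way to catch up is to *prepay*. While its captime is still small, a new configuration should be run on polynomially more instances than the current accuracy requires. We show that no procedure in the class beats $\beta+2+1/\alpha$ without running some configurations on this many instances.

We also obtain the full trade-off between time and the depth to which captimes are lowered. For $\alpha\ge1/2$, the unrestricted optimum is out of reach for any procedure that keeps each captime above a fixed positive power of its earlier values.

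Section 2 reviews earlier work. Section 3 gives the model and a lower bound for general utility functions. Section 4 presents the prepaying procedure and the main theorem. Section 5 compares the result with COUP and marks the limits of the lower bound, and Section 6 concludes.

## 2 Background

Identifying an $\epsilon$-best arm among $n$ takes $\Omega(n/\epsilon^2)$ samples (Mannor and Tsitsiklis, 2004). Aziz et al. (2018) and Gong and Sellke (2023) study infinitely many arms, where the target is a top quantile. These results count samples. In algorithm configuration the cost of a sample also depends on its captime.

Graham, Leyton-Brown and Roughgarden (2023) introduced Utilitarian Procrastination for finitely many configurations. They give two separate necessary conditions: the sample bound above, and a lower bound on the captime (their Lemma 7). They leave better doubling conditions to future work. These are the closest earlier lower bounds, and our Lemma 2 adapts both. The two bounds cannot simply be multiplied, since the many runs need not be the long ones.

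Graham, Rojas Velez and Leyton-Brown (2025) improve COUP with KL confidence bounds, LUCB sampling, adaptive pool growth and a predictive model. They make near-optimality among all sampled configurations part of the definition of the guarantee, and their captimes still only increase. Increasing captimes are also used for runtime minimization (Kleinberg et al., 2019). We know of no earlier lower bound on total time that accounts for the order in which captimes are used.

Our procedure borrows two ideas. Combining many cheap samples with a few expensive ones is multilevel Monte Carlo (Giles, 2008). The unrestricted exponent $\beta+\max\{2,1/\alpha\}$ is the rate this method suggests, and we use it only as a baseline. Spending equal time at each dyadic captime goes back to Luby, Sinclair and Zuckerman (1993), and Hyperband divides its budget similarly (Li et al., 2018). Poiani et al. (2024) give optimal costs for multi-fidelity bandits, with a fixed set of arms and fidelities used in any order.

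Restarting with geometrically growing budgets usually makes an algorithm anytime at a constant-factor cost (see López-Ortiz, Angelopoulos and Hamel, 2014). A restart lowers captimes, so this reduction is unavailable here.

## 3 The Cost of Catching Up: A Lower Bound

The utility function $u:[0,\infty]\to[0,1]$ is nonincreasing, with $u(0)=1$ and $u(\infty)=\lim_{t\to\infty}u(t)=0$. An *input* is a sequence of configurations $i=1,2,\dots$ together with a distribution over instances. Configuration $i$ has runtime $t_{ij}\in[0,\infty]$ on the $j$-th i.i.d. instance, and its expected utility is $U_i=\mathbb E\,u(t_{ij})$.

A procedure may be adaptive and randomized. It repeatedly chooses $i$, $j$ and a captime $\kappa\ge1$, and it pays $\min(t_{ij},\kappa)$. It learns $t_{ij}$ if $t_{ij}\le\kappa$, and otherwise learns only that the run timed out.

A *schedule* consists of nonincreasing accuracies $\epsilon_p\in(0,1)$ with $\epsilon_p\to0$, and nondecreasing pool sizes $n_p\to\infty$. The procedure decides when each phase $p$ ends and then names a configuration $i^*_p$. It may run or name configurations outside the current pool $\{1,\dots,n_p\}$. It *errs in phase $p$* if $U_{i^*_p}<\max_{i\le n_p}U_i-\epsilon_p$.

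Let $T_p$ be the supremum, over inputs, of the expected total time through the end of phase $p$. We set $T_p=\infty$ unless, on every input, phase $p$ almost surely ends after finitely many runs.

**Definition 1 ($\delta$-valid).** For $\delta\in(0,1)$, a procedure is *$\delta$-valid* if on every input the probability that it errs in some phase is at most $\delta$.

**Definition 2 ($\rho$-monotone).** For $\rho\in[0,1]$, a procedure is *$\rho$-monotone* if, after running a configuration with captime $\kappa$, it never runs that configuration with a captime below $\kappa^\rho$.

Thus $\rho=1$ means that captimes never decrease, and $\rho=0$ is no restriction.

COUP is $1$-monotone under either of its doubling conditions. It is $\delta$-valid by its phase termination condition and Lemmas 3 and 4 of Graham and Leyton-Brown (2025). Those lemmas show that all its confidence intervals hold simultaneously with probability at least $1-\delta/2$, and their proofs apply to each fixed sequence of configurations. A procedure that grows its pool adaptively along the sequence also fits the model. We declare phase $p$ over once it certifies accuracy $\epsilon_p$ for a pool of at least $n_p$ configurations.

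In the rest of this section we fix a $\delta$-valid procedure with every $T_p$ finite, and write $\mu=1-\delta$.

The lower bound combines constraints from many phases. A union bound would allow only about $1/\delta$ of them, which is too few to give the exact exponent. The first lemma removes this limit by moving to an input on which the procedure has already used up almost all of its failure probability. The argument resembles the locking-sequence lemma of Blum and Blum (1975).

Let $\mathcal C$ be the class of inputs in which all $t_{ij}$ are independent and $\sup_iU_i<3/4$. Call a configuration a *$\theta$-coin* if its runtime is $0$ with probability $\theta$ and $\infty$ otherwise. Its utility is $\theta$.

**Lemma 1.** *For every $\eta>0$ there are an input $I\in\mathcal C$, a number $\theta\in[1/2,3/4)$, integers $N$ and $P$, and an event $H$ determined by the execution through phase $P$, such that:*

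1. *In $I$, every configuration $i>N$ is a $\theta$-coin, and no configuration has utility above $\theta$.*
2. *$\Pr_I(H)\ge\mu-\eta$.*
3. *If $J\in\mathcal C$ agrees with $I$ on configurations $1,\dots,N$, then $\Pr_J(H\text{ and an error in phase }r)\le2\eta$ for every $r>P$.*

All proofs are in Appendix A.

Let $\kappa_i(r)$ be the largest captime used on configuration $i$ through phase $r$, or $0$ if $i$ has not been run. Let $m_i(r)$ be the number of distinct instances on which $i$ has been run by then. Suppose that for all large $r$ we are given a number $\underline\kappa_r\ge1$ with $u(\underline\kappa_r)\ge8\epsilon_r$, and put
$$M_r=\frac{\mu^2}{200\,\epsilon_r^2}.$$
The next lemma says that a typical pool member needs both a long run and many runs.

**Lemma 2.** *In the setting of Lemma 1, for all large $r$ and all $N<i\le n_r$,*
$$\Pr\nolimits_I\big(H,\ \kappa_i(r)<\underline\kappa_r\big)\le2\eta+\Pr\nolimits_I(i^*_r=i),$$
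$$\Pr\nolimits_I\big(H,\ m_i(r)\le M_r\big)\le2\eta+\mu/4+\Pr\nolimits_I(i^*_r=i).$$

Now follow the configurations present in phase $r_0$ through later phases $r_1,\dots,r_L$. By phase $r_L$ they need many instances. Each earlier phase forces a long run, which raises the price of every instance bought afterwards.

**Theorem 1.** *Suppose the procedure is also $\rho$-monotone. For every $L\ge0$ there is a $q_0$ such that, whenever $q_0\le r_0<r_1<\dots<r_L$,*
$$T_{r_0}+\sum_{l=1}^{L}\frac{T_{r_l}}{\underline\kappa_{r_{l-1}}^{\,\rho}}\ \ge\ \frac{(1-\delta)^3}{6400}\cdot\frac{n_{r_0}}{\epsilon_{r_L}^2}.\tag{1}$$

## 4 Paying in Advance: PUP

The first term of (1) is the only one not divided by a captime. This suggests buying instances when a configuration joins the pool. Prepaid Utilitarian Procrastination (PUP, Algorithm 1) does so.

Set $n_0=0$, and call the configurations $n_{q-1}<i\le n_q$ *cohort $q$*. We use the following notation.

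- $\overline\kappa_p$ is the least element of $\{1,2,4,\dots\}$ with $u(\overline\kappa_p)\le\epsilon_p/4$, and $d_p=1+\log_2\overline\kappa_p$.
- The runtime bins are $S_0=[0,1]$ and $S_k=(2^{k-1},2^k]$ for $k\ge1$. Utility on $S_k$ is at most $w_k$, where $w_0=1$ and $w_k=u(2^{k-1})$.
- $f_{q,p}$ is the lowest captime of cohort $q$ in phase $p$. We set $f_{q,q}=1$. For $p>q$ it is the least power of two that is at least $\overline\kappa_{p-1}^{\,\rho}$.

---

**Algorithm 1: PUP**

**Input:** utility $u$; schedule $(\epsilon_p,n_p)$; parameter $\rho$; positive budgets $B_1,B_2,\dots$

For each phase $p=1,2,\dots$:

1. For each $q\le p$, each $i$ in cohort $q$, and $\kappa=f_{q,p},\,2f_{q,p},\,4f_{q,p},\dots,\overline\kappa_p$ in this order, run $i$ with captime $\kappa$ on the next $\lceil B_p/(n_q\kappa)\rceil$ instances it has not seen.
2. For each $i\le n_p$ and $0\le k<d_p$, let $\widehat U_{i,k}$ be the average of $u(t_{ij})\mathbf 1\{t_{ij}\in S_k\}$ over all runs of $i$ so far with captime at least $2^k$.
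3. Name an $i\le n_p$ that maximizes $\sum_k\widehat U_{i,k}$.

---

Let $\Lambda_p=8d_p^2\ln(4p^2n_pd_p/\delta)$. PUP is valid if each bin has been paid for in at least one phase.

**Lemma 3.** *PUP is $\rho$-monotone, and its time through phase $p$ is at most $\sum_{r\le p}(r\,d_rB_r+2n_r\overline\kappa_r)$. It is $\delta$-valid if, for all $q\le p$ and $0\le k<d_p$, there is an $r\in\{q,\dots,p\}$ with $\overline\kappa_r\ge2^k$ and*
$$\frac{B_r}{n_q\max(2^k,f_{q,r})}\ \ge\ \frac{\Lambda_p\,w_k^2}{\epsilon_p^2}.\tag{2}$$

So far the utility function and schedule have been general. We now specialize in order to compute exponents. Write $E_p=\ln(1/\epsilon_p)$.

**Definition 3 (slope and exponent).** A schedule is *regular with slope $\beta\ge0$* if $E_{p+1}/E_p\to1$, $E_p/\ln p\to\infty$ and $(\ln n_p)/E_p\to\beta$. The *exponent* of a procedure is $\limsup_p(\ln T_p)/E_p$.

For parameters $\alpha>0$, $\beta\ge0$ and $\rho\in[0,1]$, put $a=1/\alpha$ and $b=\rho/\alpha$, and define
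$$x_0=\frac{\beta+b+2+\sqrt{(\beta+b+2)^2-4\beta b}}{2},\qquad x^*=\max\{\beta+a,\ x_0\}.$$
The number $x_0$ is the larger root of $(x-\beta)(x-b)-2x$. This quadratic equals $-2b$ at $x=b$ and at $x=\beta+2$, and it equals $-2\beta$ at $x=b+2$. Hence $x_0\ge\max\{\beta,b\}+2$, and the smaller root is at most $b$.

The next lemma is condition (2) on a logarithmic scale. Each bin can be paid for either in the current phase or in the first phase in which the cohort reaches that bin.

**Lemma 4.** *Let $x=x^*$, $0<e_0\le e$ and $0\le v\le e$. At least one of the following holds:*
$$xe-\beta e_0-\max(av,be)\ \ge\ 2(e-v),\tag{A}$$
$$x\max(e_0,v)-\beta e_0-av\ \ge\ 2(e-v).\tag{B}$$

This gives our main result.

**Theorem 2.** *Let $u(t)=\Theta(t^{-\alpha})$ as $t\to\infty$, let the schedule be regular with slope $\beta$, and let $\delta\in(0,1)$ and $\rho\in[0,1]$. Every $\delta$-valid $\rho$-monotone procedure has exponent at least $x^*$. For every $x>x^*$ there is a constant $C$ such that PUP with budgets $B_p=C\epsilon_p^{-x}$ is $\delta$-valid, is $\rho$-monotone, and has exponent at most $x$.*

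Here is the intuition behind the quadratic. A cohort that joins at accuracy $\epsilon$ has up to $\epsilon^{-\beta}$ members. With time $\epsilon^{-x}$, each member can prepay $\epsilon^{-(x-\beta)}$ short runs. These last until accuracy $\epsilon^s$, where $s=(x-\beta)/2$. By then each further run costs $\epsilon^{-bs}$. Topping up the cohort fits within time $\epsilon^{-xs}$ only if $\beta+2s+bs\le xs$, which is $(x-\beta)(x-b)\ge2x$.

## 5 Comparison with COUP

### 5.1 Rerunning and Just-in-Time Procedures

Call a procedure *rerunning* if, at the end of each phase, every instance on which a configuration has been run has either completed or been run at that configuration's largest captime. COUP is rerunning (Line 20 of its pseudocode), whatever doubling condition it uses.

Call a procedure *just-in-time* if it obeys a deterministic bound $m_i(p)\le\epsilon_p^{-2-o(1)}$, uniformly over configurations and inputs.

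**Theorem 3.** *Under the assumptions of Theorem 2:*

1. *Every $\delta$-valid rerunning procedure, including COUP, has exponent at least $\beta+2+a$.*
2. *Every $\delta$-valid $\rho$-monotone just-in-time procedure has exponent at least $\beta+2+b$.*

The quadratic gives $x_0=\beta+2+b-\beta b/x_0$. So for $\rho=1$ and $\beta>0$, PUP is polynomially faster in the worst case than both kinds of procedure. For $\rho=1$ and $\beta=0$ we have $x^*=2+a$, and no doubling condition goes below this value.

Graham and Leyton-Brown (2025) use pool sizes $n_p=\lceil\gamma_p^{-1}\ln(\pi^2p^2/(3\delta))\rceil$ with five choices of $(\epsilon_p,\gamma_p)$, all of which are regular. Their log-Laplace utility has $\alpha=1$. The resulting exponents are as follows.

| Schedule $(\epsilon_p,\gamma_p)$ | $\beta$ | COUP, at least | Optimum, $\rho=1$ | Optimum, $\rho=0$ |
|---|---|---|---|---|
| Main: $(e^{-p/6},e^{-p/3})$ | $2$ | $5$ | $(5+\sqrt{17})/2\approx4.56$ | $4$ |
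| $\gamma$ focus: $(e^{-p/30},e^{-p/3})$ | $10$ | $13$ | $(13+\sqrt{129})/2\approx12.18$ | $12$ |
| Balanced: $(e^{-p/5},e^{-p/5})$ | $1$ | $4$ | $2+\sqrt3\approx3.73$ | $3$ |
| $\epsilon$ focus: $(e^{-p/3},e^{-p/30})$ | $0.1$ | $3.1$ | $\approx3.07$ | $2.1$ |
| $\gamma$ then $\epsilon$: $(e^{-p^3/300},e^{-p^2/30})$ | $0$ | $3$ | $3$ | $2$ |

### 5.2 Procedures with a Weaker Guarantee

Let $OPT^{\gamma}$ be the utility at the top $\gamma$-quantile of a distribution over configurations. Suppose the configurations are drawn i.i.d. and the pools have the sizes above. With probability at least $1-\delta/2$, every pool then contains a configuration of utility at least $OPT^{\gamma_p}$ (Graham and Leyton-Brown, 2025, Lemma 5). So PUP, run with failure probability $\delta/2$, also gives the quantile guarantee of their Theorem 2: with probability at least $1-\delta$, $U_{i^*_p}\ge OPT^{\gamma_p}-\epsilon_p$ for all $p$.

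Our lower bound does not extend to procedures that promise only this quantile guarantee. Such a procedure may discard its pool in every phase and treat $n_p$ fresh configurations as one new cohort, with budget
$$B_p=n_p\Lambda_p\epsilon_p^{-2}\max_{k<d_p}2^kw_k^2 .$$
Condition (2) then holds with $q=r=p$, and no captime is ever lowered. Since $\max_k2^kw_k^2=O(\max\{1,\epsilon_p^{2-a}\})$, the exponent is at most $\beta+\max\{2,a\}$. The excess in Theorem 2 is therefore the cost of continuing to certify old configurations without lowering their captimes.

## 6 Conclusion

For polynomially decaying utilities and regular schedules, we have found the optimal worst-case exponent among procedures that keep COUP's best-of-pool guarantee and its increasing captimes. When the pool grows polynomially, prepaying improves polynomially on COUP. A smaller exponent than $x^*$ requires lowering captimes or weakening the guarantee.

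These results are asymptotic and worst-case. PUP does not adapt to easy inputs as COUP does, and we make no claim about its empirical performance. Combining prepayment with optimistic sampling is a natural next step.

## A Deferred Proofs

### Proof of Lemma 1

Let $C_r$ be the event that there is no error in phases $1,\dots,r$. Define
$$s=\inf_{J\in\mathcal C,\ r\ge1}\Pr\nolimits_J(C_r).$$
Validity gives $s\ge\mu$. Choose $I_0\in\mathcal C$ and $P$ with $\Pr_{I_0}(C_P)\le s+\eta$.

Let $V$ be the event that no configuration above $N$ is run or named through phase $P$. Phase $P$ almost surely ends after finitely many runs, so we can choose $N\ge n_P$ with $\Pr_{I_0}(V)\ge1-\eta$. Let $H$ be the event that $V$ holds and the first $P$ named configurations are all correct according to the utilities of $I_0$.

Put $\theta=\max\{1/2,\sup_iU_i\}$, with utilities computed in $I_0$. Then $\theta<3/4$. Obtain $I$ from $I_0$ by replacing every configuration above $N$ with an independent $\theta$-coin. This gives part 1.

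Let $J\in\mathcal C$ agree with $I_0$ on configurations $1,\dots,N$. Couple the executions on $J$ and $I_0$ so that they coincide until a configuration above $N$ is run or named. Since $N\ge n_P$, we have $H=V\cap C_P$ on both inputs. The coupling shows that $V$ has the same probability on both inputs, and so does $H$. Therefore
$$\Pr\nolimits_J(H)\ge\Pr\nolimits_{I_0}(C_P)-\eta\ge\mu-\eta,\qquad\Pr\nolimits_J(C_P)\le\Pr\nolimits_J(H)+\eta\le s+2\eta .$$
The first inequality with $J=I$ is part 2. For $r>P$, the definition of $s$ gives
$$\Pr\nolimits_J(H\text{ and an error in phase }r)\le\Pr\nolimits_J(C_P)-\Pr\nolimits_J(C_r)\le(s+2\eta)-s=2\eta .\qquad\square$$

### Proof of Lemma 2

Take $r>P$ large enough that $\underline\kappa_r$ is defined and $\theta+2\epsilon_r<3/4$. Fix $N<i\le n_r$. We use two inputs $J\in\mathcal C$. Each differs from $I$ only in configuration $i$ and has $U_i=\theta+2\epsilon_r$. On such an input, naming anything other than $i$ in phase $r$ is an error. Lemma 1 therefore gives
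$$\Pr\nolimits_J(H,\ i_r^*\ne i)\le2\eta.\tag{3}$$

*First bound.* Move probability $2\epsilon_r/u(\underline\kappa_r)$ from runtime $\infty$ to runtime $\underline\kappa_r$. This is possible because the amount is at most $1/4<1-\theta$. Runs of $i$ with captime below $\underline\kappa_r$ have the same outcomes under the natural coupling of $I$ and $J$. So the event $H\cap\{\kappa_i(r)<\underline\kappa_r\}\cap\{i^*_r\ne i\}$ has the same probability on both inputs. By (3), this probability is at most $2\eta$.

*Second bound.* Make $i$ a $(\theta+2\epsilon_r)$-coin. On either input, we may generate the outcomes of $i$ from an i.i.d. sequence of bits, reading a new bit whenever $i$ is run on a new instance. The event
$$F=H\cap\{m_i(r)\le M_r\}\cap\{i^*_r\ne i\}$$
is determined by the first $\lfloor M_r\rfloor$ bits, the runtimes of the other configurations, and the procedure's own randomness. The KL divergence per bit is at most the $\chi^2$ divergence, which is
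$$\frac{(2\epsilon_r)^2}{\theta(1-\theta)}\le\frac{64}{3}\epsilon_r^2 .$$
Pinsker's inequality and (3) give
$$\Pr\nolimits_I(F)\le2\eta+\sqrt{\tfrac{32}{3}M_r\epsilon_r^2}\le2\eta+\mu/4 .$$

Adding $\Pr_I(i^*_r=i)$ in each case completes the proof. $\square$

### Proof of Theorem 1

Apply Lemma 1 with $\eta=\mu/(16(L+1))$. All probabilities and expectations below refer to the input $I$. Choose $q_0$ so that Lemma 2 applies from phase $q_0$ onward and $n_{q_0}\ge\max\{2N,\,8(L+1)/\mu\}$. Write $n=n_{r_0}$.

For $N<i\le n$, define
$$G_i=H\cap\{m_i(r_L)>M_{r_L}\}\cap\bigcap_{l=0}^{L-1}\{\kappa_i(r_l)\ge\underline\kappa_{r_l}\}.$$
By Lemmas 1 and 2,
$$\Pr(G_i)\ge\mu-\eta-2\eta(L+1)-\frac\mu4-\sum_{l=0}^L\Pr(i^*_{r_l}=i)\ge\frac\mu2-\sum_{l=0}^L\Pr(i^*_{r_l}=i).$$
Each phase names exactly one configuration, so
$$\sum_{N<i\le n}\Pr(G_i)\ge\frac{\mu n}{4}-(L+1)\ge\frac{\mu n}{8}.\tag{4}$$

Let block $0$ consist of phases $1,\dots,r_0$, and let block $l\ge1$ consist of phases $r_{l-1}+1,\dots,r_l$. Put $g_0=1$ and $g_l=\underline\kappa_{r_{l-1}}^{\,\rho}$. Call a run *fresh* if it is the first run of a pair $(i,j)$ with $i>N$. Let $Z_l$ count the fresh runs in block $l$ whose captime is at least $g_l$.

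On $G_i$, every run of $i$ in block $l$ has captime at least $g_l$, by $\rho$-monotonicity. Hence $\sum_lZ_l\ge M_{r_L}\sum_i\mathbf 1_{G_i}$.

Whether a run counts toward $Z_l$ is determined before its outcome is seen. Given the past, a fresh run times out with probability $1-\theta\ge1/4$, and it then costs its full captime. Thus $T_{r_l}\ge g_l\,\mathbb EZ_l/4$. Together with (4),
$$\sum_{l=0}^L\frac{T_{r_l}}{g_l}\ge\frac14\cdot M_{r_L}\cdot\frac{\mu n}{8}=\frac{\mu^3n}{6400\,\epsilon_{r_L}^2}.\qquad\square$$

### Proof of Lemma 3

*Monotonicity.* A configuration's captimes increase within each phase. Before phase $p>q$, the largest captime used on cohort $q$ is $\overline\kappa_{p-1}$. Also $\overline\kappa_{p-1}^{\,\rho}\le f_{q,p}\le\overline\kappa_{p-1}\le\overline\kappa_p$. So PUP is well defined and $\rho$-monotone.

*Time.* In phase $r$, a member of cohort $q$ costs at most $\sum_\kappa(B_r/n_q+\kappa)\le d_rB_r/n_q+2\overline\kappa_r$. Cohort $q$ has at most $n_q$ members, and the $r$ cohorts have $n_r$ members in total. So phase $r$ costs at most $r\,d_rB_r+2n_r\overline\kappa_r$.

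*Validity.* Fix a phase $p$, a member $i$ of a cohort $q\le p$, and $k<d_p$. The allocation of runs is deterministic. Hence $\widehat U_{i,k}$ averages a fixed number of i.i.d. variables in $[0,w_k]$ with mean $U_{i,k}=\mathbb E[u(t_{ij})\mathbf 1\{t_{ij}\in S_k\}]$. Each of these variables is observable because its run had captime at least $2^k$.

For the phase $r$ in (2), the captime $\max(2^k,f_{q,r})$ is used on $i$ in that phase. So the average has at least $\Lambda_pw_k^2/\epsilon_p^2$ terms. If $w_k=0$ there is no estimation error. Otherwise Hoeffding's inequality gives
$$\Pr\Big(|\widehat U_{i,k}-U_{i,k}|>\frac{\epsilon_p}{4d_p}\Big)\le2\exp\Big(-\frac{\Lambda_p}{8d_p^2}\Big)=\frac{\delta}{2p^2n_pd_p}.$$
These probabilities sum to less than $\delta$ over all $p$, $i$ and $k$.

We also have $0\le U_i-\sum_{k<d_p}U_{i,k}\le u(\overline\kappa_p)\le\epsilon_p/4$. So with probability at least $1-\delta$, in every phase $p$ each estimate $\sum_k\widehat U_{i,k}$ is within $\epsilon_p/2$ of $U_i$. On that event PUP never errs. $\square$

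### Proof of Lemma 4

Both inequalities are homogeneous, so assume $e_0=1$. Put $y=x-\beta$ and $D=x-b-2$. From $x=x^*$ we have $y\ge\max\{2,a\}$ and $D\ge0$. The inequality $(x-\beta)(x-b)\ge2x$ rearranges to $Dy\ge2\beta$.

Suppose first that $av\ge be$. Since $e\ge1$, we have $xe-\beta\ge ye$. The left side of (A) minus its right side is therefore at least
$$(y-2)e+(2-a)v\ge(y-\max\{2,a\})\,e\ge0 .$$

Now suppose that $av<be$. Then (A) says $De+2v\ge\beta$. Assume that (B) fails, which means
$$2e>g(v):=x\max(1,v)-\beta+(2-a)v .$$
Then $De+2v\ge\phi(v):=Dg(v)/2+2v$. The function $\phi$ is affine on $[0,1]$, and it is nondecreasing on $[1,\infty)$ because $x\ge a$. At the two endpoints,
$$\phi(0)=\frac{Dy}{2}\ge\beta,\qquad\phi(1)=\frac{D(y+2-a)}{2}+2\ge D+2=x-b\ge x-a\ge\beta .$$
So $\phi\ge\beta$ on $[0,\infty)$, and (A) holds. $\square$

### Proof of Theorem 2

Since $u(t)=\Theta(t^{-\alpha})$, we may take $\underline\kappa_r=c\,\epsilon_r^{-a}$ for a small constant $c>0$ and all large $r$. Likewise $\ln\overline\kappa_r=aE_r+O(1)$.

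**Lower bound.** Let a $\delta$-valid $\rho$-monotone procedure have exponent $x<\infty$. Then every $T_p$ is finite.

We first show that $x\ge\beta+a$. Consider the input on which no run ever completes. Compare it with the input on which a single configuration $i\le n_p$ instead always has runtime $\underline\kappa_p$. On the second input only $i$ is correct in phase $p$. The two executions agree until $i$ is run with captime at least $\underline\kappa_p$. So on the first input,
$$\Pr(\kappa_i(p)<\underline\kappa_p)\le\delta+\Pr(i^*_p=i).$$
Summing over $i$ gives $T_p\ge((1-\delta)n_p-1)\,\underline\kappa_p$. Hence $x\ge\beta+a>0$.

We next show that $x\ge x_0$. If $b=0$, Theorem 1 with $L=0$ gives $x\ge\beta+2=x_0$. Otherwise fix $L$ and put
$$\lambda=b/x,\qquad s_l=1+\lambda+\dots+\lambda^l .$$
Let $r_0=q$, and for $1\le l\le L$ let $r_l$ be the first phase with $E_{r_l}\ge s_lE_q$. By regularity, $E_{r_l}=(s_l+o(1))E_q$ as $q\to\infty$. In particular $r_0<\dots<r_L$ for large $q$.

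The levels satisfy $xs_l-bs_{l-1}=x$. So every term on the left of (1) is at most $\exp((x+o(1))E_q)$. The right side of (1) is $\exp((\beta+2s_L+o(1))E_q)$. Letting $q\to\infty$ gives
$$x\ge\beta+2(1+\lambda+\dots+\lambda^L).$$
This holds for every $L$. Hence $\lambda<1$ and $x\ge\beta+2/(1-\lambda)$. Equivalently, $x>b$ and $(x-\beta)(x-b)\ge2x$. The smaller root of the quadratic is at most $b$, so $x\ge x_0$.

**Upper bound.** Write $x=(1+\xi)x^*$ with $\xi>0$, and let $B_p=C\epsilon_p^{-x}$ with $C\ge1$. We have $\ln(p\,d_p)=o(E_p)$ and $\beta+a\le x$. So the time bound in Lemma 3 gives exponent at most $x$. It remains to verify (2).

Given $q\le p$ and $k<d_p$, put $e_0=E_q$, $e=E_p$ and $v=\min\{\alpha k\ln2,\ e\}$. As $p\to\infty$, the following hold uniformly in $q$ and $k$:
$$\ln n_q\le\beta e_0+o(e),\qquad av\le\ln2^k\le av+O(1),\qquad w_k=O(\exp(-v)),\qquad\ln\Lambda_p=o(e).$$
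The logarithm of the right side of (2) is thus at most $2(e-v)+o(e)$. We use Lemma 4 to find an $r$ for which the logarithm of the left side is at least $2(e-v)+\xi e-o(e)$.

*If (A) holds,* take $r=p$. Since $\ln f_{q,p}\le be+O(1)$, the logarithm of the left side of (2) is at least
$$(1+\xi)x^*e-\beta e_0-\max(av,be)-o(e)\ge2(e-v)+\xi e-o(e).$$

*If (B) holds,* take the least $r\ge q$ with $\overline\kappa_r\ge2^k$. Then $r\le p$. Either $r=q$ or $\overline\kappa_{r-1}<2^k$, and in both cases $f_{q,r}\le2^k$. Put $z=\max(e_0,v)$. From $r\ge q$ and $\overline\kappa_r\ge2^k$ we get $E_r\ge z-O(1)$. Inequality (B) implies $x^*z\ge2(e-z)$. Since $x^*\ge2$, it follows that $x^*z\ge e$. The logarithm of the left side of (2) is therefore at least
$$(1+\xi)x^*z-\beta e_0-av-o(e)\ge2(e-v)+\xi e-o(e).$$

So (2) holds for all $p$ beyond some $p_0$ that does not depend on $C\ge1$. For the finitely many remaining triples $(p,q,k)$, it holds with $r=p$ once $C$ is large enough. Lemma 3 completes the proof. $\square$

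### Proof of Theorem 3

We may assume that the exponent $x$ is finite. Apply Lemmas 1 and 2 with $\eta=\mu/32$ and $\underline\kappa_r=c\,\epsilon_r^{-a}$, and work on the input $I$.

*Part 1.* Let $p$ be large and $N<i\le n_p$. The event
$$H\cap\{\kappa_i(p)\ge\underline\kappa_p\}\cap\{m_i(p)>M_p\}$$
has probability at least $\mu/2-2\Pr(i^*_p=i)$. Generate the outcomes of $i$ from a sequence of bits, as in the proof of Lemma 2. Each bit gives runtime $\infty$ with probability at least $1/4$. By Hoeffding's inequality, for large $p$ at least $M_p/8$ of the first $\lceil M_p\rceil$ bits do so, except with probability at most $\mu/4$.

When both events hold, a rerunning procedure has spent at least $\underline\kappa_p$ on each of these instances. Summing over $i$,
$$T_p\ge\Big(\frac{\mu(n_p-N)}{4}-2\Big)\frac{M_p\,\underline\kappa_p}{8}.$$
Hence $x\ge\beta+2+a$.

*Part 2.* Fix $s>1$. Follow the proof of Theorem 1 with $L=1$, $r_0=q$, and $r_1$ the first phase with $E_{r_1}\ge sE_q$. For large $q$, the just-in-time bound gives $m_i(q)\le M_{r_1}/2$ for all $i$. So on $G_i$, at least $M_{r_1}/2$ fresh runs of $i$ fall in block $1$, and all of them count toward $Z_1$. By (4),
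$$\frac{T_{r_1}}{\underline\kappa_q^{\,\rho}}\ge\frac{\mathbb EZ_1}{4}\ge\frac{\mu\,n_qM_{r_1}}{64}.$$
Letting $q\to\infty$ gives $xs-b\ge\beta+2s$. Letting $s\downarrow1$ gives $x\ge\beta+2+b$. $\square$
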